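\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{\mathsf E}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cE{\mathcal E}\def\cM{\mathcal M}
\def\x{\mathbf x}\def\z{\mathbf z}\def\ii{\mathrm i}
\def\ddb{\mathrm i\partial\bar\partial}\def\san{\sigma_{\mathrm{an}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textsc{Limits of smooth function approximation by deep neural networks with piecewise analytic activation functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohn and Kim obtained the same approximation rate for piecewise linear and for locally quadratic activation functions, and suggested that an activation function with regions of both kinds might do better. We determine how much better a piecewise analytic activation function can do. This class contains every Lipschitz example in their paper, as well as GELU. We prove that networks of depth $L$ with $S$ nonzero parameters bounded by $B$ have worst-case error at least of order $\{SL(\log S+\log\log B)\}^{-\alpha/d}$ on $\alpha$-H\"older functions of $d$ variables. We then construct an activation function with regions of both kinds that attains this bound. Thus parameters of exponential size improve on ReLU by at most a constant factor, and a better exponent requires parameters of doubly exponential size. The lower bound rests on a new covering number estimate, proved by complex analysis in the parameter space, which we also apply to regression.
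\end{abstract}

\section{Introduction}

A deep neural network alternates affine maps with a fixed nonlinear map, the activation function. Its accuracy depends on this function and on three resources: the depth $L$, the number $S$ of nonzero parameters and the magnitude $B$ of these parameters. A standard benchmark for comparing activation functions is the worst-case error over a ball of $\alpha$-H\"older functions on $[0,1]^d$.

For ReLU this benchmark is well understood. Following \cite{Yar,SH,YZ,Sie} and other work, Nagler \cite{Nag} attained the error $(N^2L^2\log N)^{-\alpha/d}$ with width $O(N)$, depth $O(L)$ and bounded parameters. If $L\le S^{1-\gamma}$ for a fixed $\gamma>0$, this is of order
\begin{equation}\label{eq:relu}
(SL\log S)^{-\alpha/d}.
\end{equation}
By the VC dimension bound of \cite{BHLM}, larger parameters do not improve (\ref{eq:relu}) for ReLU.

Many other activation functions are known to be about as good as ReLU \cite{OK,YZ,ZLZ}. In particular, Ohn and Kim \cite{OK} treated all piecewise linear and all locally quadratic ones. They observed that the former are efficient at localization and the latter at multiplication. They closed with the problem of developing activation functions that have regions of both kinds and approximate better. We call such functions \emph{hybrid}.

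It is harder to limit the possible gain. For a Lipschitz activation function, discretizing the parameters gives the lower bound $\{SL\log(SB)\}^{-\alpha/d}$; see \cite[Proposition 5.1]{OK} and \cite{YZ}. Li et al.\ \cite{LSYZ} attained this order, for fixed depth, $\alpha\le1$ and $L^p$ error with $p<\infty$, using an activation function with a periodic branch. Bounds that do not involve $B$ come from the VC dimension. They replace $SL\log S$ in (\ref{eq:relu}) by $SL^2+SL\log S$ for piecewise polynomials \cite{BMM,BHLM} and by $S^4$ for the sigmoid \cite{KM}. These results leave room for a polynomial gain over ReLU as soon as $\log B$ is a power of $S$. Yarotsky and Zhevnerchuk \cite{YZ} asked whether the sigmoid achieves a polynomial gain.

In this paper, we prove the lower bound
\[
\{SL(\log S+\log\log B)\}^{-\alpha/d}
\]
for every piecewise analytic activation function, and we construct a piecewise analytic hybrid that attains it. Hence a hybrid can beat ReLU, but within this class the gain is governed by $\log\log B$. Analyticity cannot be dropped: for every $r\ge3$ we give a hybrid with a $C^r$ piece for which the gain is governed by $\log B$.

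Section \ref{sec:dnn} fixes the network model and Section \ref{sec:act} describes the activation functions. Section \ref{sec:approx} contains the lower bound and the matching construction. Section \ref{sec:slt} treats regression, and Section \ref{sec:con} concludes. All proofs are in the appendices.

\subsection*{Notation}
We write $|\cdot|_p$ for the $\ell^p$ norm of a vector, $\|\cdot\|_p$ for the norm of $L^p([0,1]^d)$, and $|E|$ for the cardinality of a finite set $E$. We let $(x)_+:=\max\{x,0\}$ and $\pi_F(x):=\max\{-F,\min\{x,F\}\}$. The indicator function is $\mathbf 1(\cdot)$ and the imaginary unit is $\ii$.

\section{Deep Neural Networks}\label{sec:dnn}

We use the model of \cite{OK}. A network of depth $L$ computes
\[
\mathsf A_{L+1}\circ\sigma\circ\mathsf A_L\circ\cdots\circ\sigma\circ\mathsf A_1:[0,1]^d\to\R,
\]
where the maps $\mathsf A_l$ are affine and $\sigma:\R\to\R$ acts on each coordinate. Its \emph{sparsity} is the number of nonzero weights and biases, and its \emph{magnitude} is their largest absolute value. Let $\cF_\sigma(L,S,B)$ be the set of functions computed with depth at most $L$, sparsity at most $S$ and magnitude at most $B$. We always assume $L\ge1$, $S\ge2$ and $B\ge3$.

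We do not restrict the width. After deleting the hidden nodes from which no path of nonzero weights leads to the output, at most $S$ hidden nodes remain. In particular,
\begin{equation}\label{eq:LS}
\cF_\sigma(L,S,B)=\cF_\sigma(\min\{L,S\},S,B).
\end{equation}

\section{Classes of Activation Functions}\label{sec:act}

\subsection{Piecewise Analytic Activation Functions}

\begin{Definition}\label{def:pa}
A function $\sigma:\R\to\R$ is \emph{piecewise analytic} if it is Lipschitz continuous and there are a nonempty finite set $T\subset\R$ and constants $c_0\in(0,1)$, $C_0>0$ with the following property. For each real $x\notin T$, there is a holomorphic function on the disc $\{z\in\C:|z-x|<c_0\dist(x,T)\}$ that agrees with $\sigma$ at the real points of the disc and is bounded by $C_0(1+|x|)$.
\end{Definition}

Note that the definition includes a growth condition in sectors around the real axis, which excludes the sine function. Examples are:
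\begin{itemize}
\item Lipschitz piecewise polynomials with finitely many pieces, such as ReLU, leaky ReLU and the square nonlinearity. Here $T$ is the set of break points.
\item Sigmoid, tangent hyperbolic, ISRU, soft clipping, SoftPlus, Swish and GELU. These extend holomorphically, with at most linear growth, to the sectors $\sqrt3\,|\im z|\le|\re z|$. So we may take $T=\{0\}$ and $c_0=1/2$.
\item ELU, ISRLU and Softsign, with the same $T$ and $c_0$.
\end{itemize}
This list contains all examples of \cite[Section 3]{OK} except RePU, which is not Lipschitz.

\subsection{Hybrid Activation Functions}

Let $M_k:=2^{2^k}$ for $k\ge1$. We modify ReLU on one bounded interval:
\begin{equation}\label{eq:hyb}
\sigma(x):=(x)_++\mathbf 1(-4\le x\le-1)\sum_{k\ge1}a_k\{\cos(2\pi M_kx)-1\}.
\end{equation}
We use two choices of coefficients.
\begin{itemize}
\item $\san$ is given by $a_k=e^{-M_k}$. The series converges uniformly on $|\im z|\le1/10$, so $\san$ is piecewise analytic with $T=\{-4,-1,0\}$ and $c_0=1/20$.
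\item $\sigma_r$, for an integer $r\ge3$, is given by $a_k=M_k^{-r-1}$. The series is $r$ times continuously differentiable.
\end{itemize}
Both functions are Lipschitz and equal ReLU on $[-1,\infty)$. Both are $C^3$ near $-2$, with $\sigma(-2)=\sigma'(-2)=0$ and $\sigma''(-2)<0$. Hence $\sigma'$ and $\sigma''$ are both nonzero at nearby points, and $\sigma$ is locally quadratic in the sense of \cite{OK}.

\section{Approximation of Smooth Functions by Deep Neural Networks}\label{sec:approx}

\subsection{H\"older Smooth Functions}

For $\alpha,R>0$, let $\cH^{\alpha,R}$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $R$, those of the highest order being H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $R$. Using the norm of \cite{OK} instead changes only the constants below. The worst-case error is
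\[
\cE_p(\sigma;L,S,B):=\sup_{f\in\cH^{\alpha,R}}\ \inf_{g\in\cF_\sigma(L,S,B)}\|f-g\|_p,\qquad 1\le p\le\infty .
\]

\subsection{A Lower Bound for Piecewise Analytic Activation Functions}

Our main theorem is the following.

\begin{Theorem}\label{thm:low}
Let $\sigma$ be piecewise analytic. There is $c>0$, depending only on $d,\alpha,R$ and $\sigma$, such that for all $L,S,B$ and all $1\le p\le\infty$,
\[
\cE_p(\sigma;L,S,B)\ge c\,\{SL(\log S+\log\log B)\}^{-\alpha/d}.
\]
\end{Theorem}

If $B\le\exp(S^\kappa)$ for a fixed $\kappa$, the right-hand side has the order (\ref{eq:relu}). In this range no piecewise analytic activation function improves on ReLU by more than a constant factor. For Lipschitz splines, which include the simplest hybrids, this removes the term $SL^2$ from the known lower bound.

For unrestricted depth, (\ref{eq:LS}) and Theorem \ref{thm:low} give, for each $\tau>0$,
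\[
B\le\exp(\exp(S^\tau))\quad\Longrightarrow\quad\cE_p(\sigma;L,S,B)\ge c_\tau S^{-(2+\tau)\alpha/d}.
\]
So the sigmoid cannot exceed the ReLU exponent $2\alpha/d$ when $\log\log B=S^{o(1)}$. Parameter discretization gives this only when $\log B=S^{o(1)}$. The proof also allows connections that skip layers, as in \cite{YZ}.

Theorem \ref{thm:low} follows from a bound on the complexity of the network class. Let $\cM(\delta,F,m)$ be the largest $J$ for which there are points $\x_1,\dots,\x_m\in[0,1]^d$ and $J$ functions $g\in\cF_\sigma(L,S,B)$ whose vectors $(\pi_F(g(\x_i)))_{i\le m}$ are pairwise more than $\delta$ apart in $|\cdot|_\infty$. Every set of such vectors has a $\delta$-cover by at most $\cM(\delta,F,m)$ of its own elements.

\begin{Proposition}\label{prop:cov}
Let $\sigma$ be piecewise analytic. There is $C$, depending only on $d$ and $\sigma$, such that for all $L,S,B$, all $m\ge1$, $F>0$ and $0<\delta\le\min\{1,F\}$,
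\[
\log\cM(\delta,F,m)\le CSL\log\big(mS\log(B/\delta)\big)+2S\log(F/\delta).
\]
\end{Proposition}

The point is to have the double logarithm together with linear dependence on $L$. One could approximate $\sigma$ by splines and count sign patterns as in \cite{BMM}. However, the degree in the parameters then grows exponentially with the depth, which costs a factor $L^2$.

Our proof replaces the degree by a volume. We let the parameters be complex and consider the graph of the map from the parameters to all pre-activations at all sample points. Its volume is measured with a metric that has a potential of size polynomial in $m$, $S$ and $\log(B/\delta)$. An integration by parts due to Chern, Levine and Nirenberg \cite{CLN} shows that each layer multiplies the volume by at most the $S$-th power of such a polynomial. This factor does not grow exponentially with the number of earlier layers. On the other hand, by Lelong's inequality \cite{Lel}, each distinguishable network occupies a definite amount of volume. Counting separated points through the volume of a complex graph is an idea of Gromov \cite{Gro}, who used it to bound the entropy of holomorphic maps.

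\subsection{Approximation by Hybrid Activation Functions}

The next theorem shows that Theorem \ref{thm:low} is sharp in $S$, $L$ and $B$ simultaneously.

\begin{Theorem}\label{thm:up}
Let $\gamma\in(0,1)$. Let either $\sigma=\san$ and $b=\log\log B$, or $\sigma=\sigma_r$ and $b=\log B$. There is $C$, depending only on $d,\alpha,R,\gamma$ and $\sigma$, such that
\[
\cE_\infty(\sigma;L,S,B)\le C\,\{SL(\log S+b)\}^{-\alpha/d}
\]
whenever $C\le L\le S^{1-\gamma}$, $B\ge S^C$ and $b\le S^{1/\gamma}$.
\end{Theorem}

In this range we therefore have, for every $1\le p\le\infty$,
\[
\cE_p(\san;L,S,B)\asymp\{SL(\log S+\log\log B)\}^{-\alpha/d}.
\]
The bound for $\sigma_r$ matches the lower bound from parameter discretization. Thus Theorem \ref{thm:low} fails if one bounded piece of $\sigma$ is only assumed to be $C^r$.

In the construction, a short finite difference isolates one frequency $M$ of (\ref{eq:hyb}), with $\log M\asymp b$. Each application of the resulting wave reads about $\log M$ bits from a stored parameter, while the ReLU piece does the addressing exactly. This is a form of bit extraction \cite{BMM,YZ}, which we combine with a multiscale quantization like that of \cite{Sie}. In contrast to the periodic constructions of \cite{YZ,LSYZ}, our activation functions equal ReLU outside a bounded interval.

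\section{Application to Statistical Learning Theory}\label{sec:slt}

Suppose that we observe $n$ independent pairs $(\mathbf X_i,Y_i)$, where $\mathbf X_i$ has an arbitrary distribution $\mathsf P$ on $[0,1]^d$ and $Y_i\mid\mathbf X_i\sim\mathsf N(f_0(\mathbf X_i),1)$. Let $\hat f_n$ be a least squares estimator over
\[
\cF:=\{f\in\cF_\sigma(L,S,B):\|f\|_\infty\le2R\}.
\]

\begin{Theorem}\label{thm:reg}
Let $\sigma$ be piecewise analytic and $\|f_0\|_\infty\le R$. There is $C$, depending only on $d,R$ and $\sigma$, such that
\[
\E\|\hat f_n-f_0\|_{L^2(\mathsf P)}^2\le4\inf_{f\in\cF}\|f-f_0\|_\infty^2+C\,\frac{SL\log(nS\log B)}{n}.
\]
\end{Theorem}

Ohn and Kim \cite[Theorem 5.2]{OK} take $L\asymp\log n$, $S\asymp n^{d/(2\alpha+d)}\log n$ and $B$ polynomial in $n$. Their class has approximation error $O(n^{-\alpha/(2\alpha+d)})$ on $\cH^{\alpha,R}$ and risk $O(n^{-2\alpha/(2\alpha+d)}\log^3n)$. By Theorem \ref{thm:reg}, for each of their Lipschitz examples the same risk bound holds when $B$ is enlarged to $\exp(n^\kappa)$, for any fixed $\kappa>0$. For $\kappa\ge1$, parameter discretization would not even give consistency.

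\section{Conclusions}\label{sec:con}

We found the best approximation rate that a piecewise analytic activation function can achieve, jointly in depth, sparsity and magnitude, over the range of Theorem \ref{thm:up}. In effect, each parameter can contribute about $\log S+\log\log B$ bits per layer and no more. A hybrid activation function attains this limit, but it gains over ReLU only when $\log B$ is superpolynomial in $S$.

We do not claim that a standard activation function such as the sigmoid attains the term $\log\log B$. Nor do our bounds cover completely unrestricted parameters, so they answer the question of \cite{YZ} only below doubly exponential magnitude.

\appendix
\section{Proofs of Proposition \ref{prop:cov} and Theorem \ref{thm:low}}

\subsection{Three Lemmas}

In this subsection and the next, $C$ denotes constants depending only on $d$ and $\sigma$. Let $C_\sigma$ be the Lipschitz constant of $\sigma$ and $c_1:=c_0/8$. For $\eta\in(0,1]$ and a nonempty finite set $E\subset\R$, define on $\C$
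\[
\rho_E(z):=\sqrt{\eta^2+\dist(z,E)^2},\qquad
\lambda_E(z):=\sum_{a\in E}\frac1{\eta^2+|z-a|^2}.
\]
The function $\rho_E$ is $1$-Lipschitz, and $\rho_E^{-2}\le\lambda_E\le|E|\rho_E^{-2}$.

\begin{Lemma}\label{lem:smooth}
There is an entire function $\tilde\sigma$, depending on $\eta$, that is real and $C_\sigma$-Lipschitz on $\R$, satisfies $|\tilde\sigma-\sigma|\le C_\sigma\eta$ on $\R$, and obeys
\[
|\tilde\sigma(z)|\le C(1+|z|)^2/\eta\qquad\text{whenever }|\im z|\le c_1\rho_T(z).
\]
\end{Lemma}

\begin{proof}
Take $\tilde\sigma(z):=(\eta\sqrt\pi)^{-1}\int_\R\sigma(t)e^{-(z-t)^2/\eta^2}\,dt$. Only the last bound needs an argument. Write $z=x+\ii y$. If $|y|\le\eta$, the exponential has modulus at most $e^{1-(x-t)^2/\eta^2}$, so $|\tilde\sigma(z)|\le C(1+|x|)$.

If $|y|>\eta$, then $|y|\le c_1(2|y|+\dist(x,T))$, and hence $|y|\le c_0\dist(x,T)/6$. The triangle with vertices $x-|y|$, $x+|y|$ and $z$ thus lies in the disc of Definition \ref{def:pa}. By Cauchy's theorem we may replace its real side by the other two sides. On these, $(z-t)^2$ is purely imaginary, so they contribute at most $C(1+|x|)|y|/\eta$. For the remaining real $t$ we have $|t-x|\ge|y|$ and
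\[
\re(z-t)^2=(t-x)^2-y^2\ge(|t-x|-|y|)^2.
\]
These $t$ contribute at most $C(1+|x|+|y|)$.
\end{proof}

For real $(1,1)$-forms on $\C^s$, we write $\omega\le\omega'$ if the Hermitian matrix of $\omega'-\omega$ is positive semidefinite. Taking the wedge product of such an inequality with $s-1$ nonnegative $(1,1)$-forms gives an inequality between volume forms. The next lemma is the argument of \cite{CLN}, arranged so that the dependence on $s$ is explicit.

\begin{Lemma}\label{lem:cln}
Let $H\ge0$ and $\Phi$ be smooth real functions on $\C^s$, with $\{H\le1\}$ compact and $\ddb\Phi\ge0$. Let $\omega\ge0$ be a smooth closed $(1,1)$-form. Suppose that, for constants $P,\Psi>0$,
\[
\ii\partial H\wedge\bar\partial H\le P\omega,\qquad-\ddb H\le P\omega,\qquad0\le\Phi\le\Psi\qquad\text{on }\{H\le1\}.
\]
Then $\chi:=(1-H)_+$ satisfies, for every integer $p\ge2s+1$,
\[
\int\chi^p(\ddb\Phi)^s\le(p^2P\Psi)^s\int\chi^{p-2s}\omega^s.
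\]
\end{Lemma}

\begin{proof}
For $q\ge3$, the function $\chi^q$ is $C^2$ with compact support. Since $\chi\le1$,
\[
\ddb\chi^q=q(q-1)\chi^{q-2}\,\ii\partial H\wedge\bar\partial H-q\chi^{q-1}\ddb H\le q^2P\chi^{q-2}\omega.
\]
For $0\le k<s$, let $\Omega:=(\ddb\Phi)^{s-k-1}\wedge\omega^k$. This form is closed, so Stokes' theorem gives
\[
\int\chi^q\,\ddb\Phi\wedge\Omega=\int\Phi\,\ddb\chi^q\wedge\Omega\le q^2P\Psi\int\chi^{q-2}\,\omega\wedge\Omega.
\]
Apply this successively for $k=0,\dots,s-1$, with $q=p-2k$.
\end{proof}

\begin{Lemma}[Lelong's inequality \cite{Lel}; see {\cite[Chapter III, Section 5]{Dem}}]\label{lem:lelong}
Let $X$ be a closed complex submanifold of $\C^N$ of dimension $s$ that contains $0$. Then for all $\kappa>0$,
\[
\int_{X\cap\{|z|_2<\kappa\}}(\ddb|z|_2^2)^s\ge(2\pi\kappa^2)^s,
\]
with equality when $X$ is a linear subspace.
\end{Lemma}

\subsection{Proof of Proposition \ref{prop:cov}}

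By (\ref{eq:LS}) we may assume $L\le S$. Put $Q:=mS\log(B/\delta)$, and note that $Q\ge2$.

\medskip\noindent\emph{Step 1: fixing the architecture.}
We may assume that there are at most $S$ hidden nodes. There are at most $(S+d)^{CS}\le Q^{CS}$ ways to assign them to layers and to choose the positions of the nonzero parameters. It therefore suffices to fix one such choice, with free parameter $\theta\in[-B,B]^s$ and $1\le s\le S$. We number the hidden layers $1,\dots,L$, allowing empty ones, and put the output in layer $L+1$.

Fix $\x_1,\dots,\x_m$. Let $V$ be the set of pairs consisting of a sample point and a hidden or output node, so that $|V|\le m(S+1)$. For $v\in V$, let $l(v)$ be the layer of its node. The pre-activation at $v$ is a sum of at most $s$ terms. Each term is a coordinate of $\theta$ multiplied either by a fixed number in $[0,1]$ or by the activated value at some $v'$ with $l(v')<l(v)$.

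\medskip\noindent\emph{Step 2: passing to complex parameters.}
Put
\[
D:=(2+|\sigma(0)|+2C_\sigma)SB,\qquad\eta:=\delta D^{-L-1}/4,\qquad A:=2\sqrt{s+|V|}\,D^{L+1}.
\]
The numbers $s$, $L$, $|V|$ and $\log(A/\eta)$ are all at most $Q^C$. Replace $\sigma$ by the function $\tilde\sigma$ of Lemma \ref{lem:smooth}, and let $u_v(\theta)$ be the resulting pre-activations. They are entire functions of $\theta\in\C^s$.

For $\theta\in[-B,B]^s$, induction over the layers shows that $|u_v(\theta)|\le D^{l(v)}$ and that the replacement changes the pre-activation at $v$ by at most $\eta D^{l(v)}$. So the outputs change by at most $\delta/4$, and
\begin{equation}\label{eq:real}
|\theta|_2^2+\sum_{v\in V}|u_v(\theta)|^2\le A^2/4\qquad\text{for }\theta\in[-B,B]^s.
\end{equation}

\medskip\noindent\emph{Step 3: potentials and cutoffs.}
The function $G(t):=\int_0^tx^{-1}\log(1+x)\,dx$ is smooth on $[0,\infty)$. It satisfies $(tG')'=1/(1+t)$ and $0\le G(t)\le1+\log^2(1+t)$. Hence
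\[
\varphi_E(z):=\sum_{a\in E}G(|z-a|^2/\eta^2)\qquad\text{satisfies}\qquad\partial_z\partial_{\bar z}\varphi_E=\lambda_E.
\]
Choose $T'\subset[-F,F]$ that contains $\pm F$, has gaps at most $\delta$, and has at most $4F/\delta$ points. Let $T_v:=T$ if $l(v)\le L$, and $T_v:=T'$ otherwise. Define also
\[
h(z):=c_1^{-2}(\im z)^2\lambda_T(z)+|z|^2/A^2.
\]
If $h(z)\le1$, then $|z|\le A$ and $|\im z|\le c_1\rho_T(z)$. Consequently
\begin{equation}\label{eq:h}
|\tilde\sigma(z)|\le CA^2/\eta\quad\text{and}\quad|\partial_zh|^2+|\partial_z\partial_{\bar z}h|\le C\lambda_T(z)\qquad\text{on }\{h\le1\}.
\end{equation}
The first bound is Lemma \ref{lem:smooth}. For the second, $y^2/(\eta^2+x^2+y^2)$ is homogeneous of degree zero in $(\eta,x,y)$, so its derivatives of order $j\le2$ are at most $C(\eta^2+x^2+y^2)^{-j/2}$. The term $|z|^2/A^2$ is covered by the bound $A^{-2}\le C\lambda_T(z)$ for $|z|\le A$.

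On $\C^s$, put
\begin{align*}
H_l&:=|\theta|_2^2/A^2+\sum_{l(v)\le l}h(u_v)&&(0\le l\le L),\\
\Phi_l&:=|\theta|_2^2/A^2+\sum_{l(v)\le l}\varphi_{T_v}(u_v)&&(0\le l\le L+1).
\end{align*}
Since each $u_v$ is holomorphic,
\[
\omega_l:=\ddb\Phi_l=A^{-2}\,\ddb|\theta|_2^2+\sum_{l(v)\le l}\lambda_{T_v}(u_v)\,\ii\,du_v\wedge d\bar u_v\ \ge0.
\]

\medskip\noindent\emph{Step 4: the volume grows slowly.}
Let $0\le l\le L$. The set $\{H_l\le1\}$ is compact. On it, (\ref{eq:h}), the chain rule and the Cauchy--Schwarz inequality give
\[
\ii\partial H_l\wedge\bar\partial H_l\le C(|V|+1)\,\omega_l,\qquad-\ddb H_l\le C\omega_l.
\]
On the same set we have $|\theta|_2\le A$, and $|\tilde\sigma(u_v)|\le CA^2/\eta$ for $l(v)\le l$. Hence $|u_v|\le CsA^3/\eta$ for all $v$ with $l(v)\le l+1$. Since $G$ grows like a squared logarithm, on $\{H_l\le1\}$ we obtain
\[
0\le\Phi_{l+1}\le
\begin{cases}Q^C,&l<L,\\ Q^C(F/\delta)^2,&l=L.\end{cases}
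\]
For $l=L$ we used $|T'|\le4F/\delta$, $T'\subset[-F/\delta,F/\delta]$ and $\log^2(2F/\delta)\le CF/\delta$.

Let $\chi_l:=(1-H_l)_+$ for $l\le L$, let $\chi_{L+1}:=\chi_L$, and define
\[
I_l:=\int_{\C^s}\chi_l^{2sl+1}\,\omega_l^s\qquad(0\le l\le L+1).
\]
We have $I_0\le(2\pi)^s$ and $\chi_{l+1}\le\chi_l$. Apply Lemma \ref{lem:cln} to $H_l$, $\Phi_{l+1}$ and $\omega_l$, with $p=2s(l+1)+1\le Q^C$. This gives $I_{l+1}\le Q^{Cs}I_l$ for $l<L$, and $I_{L+1}\le Q^{Cs}(F/\delta)^{2s}I_L$. Therefore
\begin{equation}\label{eq:vol}
I_{L+1}\le Q^{CSL}(F/\delta)^{2S}.
\end{equation}

\medskip\noindent\emph{Step 5: each network occupies some volume.}
Fix $\theta^0\in[-B,B]^s$. Let $t_v:=u_v(\theta^0)\in\R$ and $r_v:=\rho_{T_v}(t_v)$. The map
\[
\Gamma(\theta):=\Big(\frac{\theta-\theta^0}A,\ \Big(\frac{u_v(\theta)-t_v}{r_v}\Big)_{v\in V}\Big)
\]
parametrizes the graph of an entire map. Its image is thus a closed $s$-dimensional complex submanifold through $0$. Let $U(\theta^0):=\{\theta:|\Gamma(\theta)|_2<\kappa\}$, where $\kappa\le1/4$ is chosen below.

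On $U(\theta^0)$ we have $r_v/2\le\rho_{T_v}(u_v)\le2r_v$. It follows that $\omega_{L+1}\ge\frac14\ddb|\Gamma|_2^2$ and
\[
\sum_{l(v)\le L}(\im u_v)^2\lambda_T(u_v)\le4|T|\sum_{l(v)\le L}\frac{|u_v-t_v|^2}{r_v^2}\le4|T|\kappa^2.
\]
Also $r_v\le CA$ for $l(v)\le L$. Together with (\ref{eq:real}), this gives $H_L\le C\kappa^2+(1/2+C\kappa)^2$ on $U(\theta^0)$. Fix $\kappa$, depending only on $d$ and $\sigma$, so that this is at most $1/2$. By Lemma \ref{lem:lelong},
\begin{equation}\label{eq:each}
\int_{U(\theta^0)}\chi_{L+1}^{2s(L+1)+1}\,\omega_{L+1}^s\ge2^{-2s(L+1)-1}\,4^{-s}(2\pi\kappa^2)^s\ge e^{-CSL}.
\end{equation}

Finally, let $v$ be an output index. Then $r_v\le\delta+(|t_v|-F)_+$. The function $\pi_F$ is $1$-Lipschitz, and it is constant within distance $(|t_v|-F)_+$ of $t_v$. Hence
\[
|\pi_F(\re u_v)-\pi_F(t_v)|\le\kappa\delta\le\delta/4\qquad\text{on }U(\theta^0).
\]
By Step 2, throughout $U(\theta^0)$ the number $\pi_F(\re u_v)$ is within $\delta/2$ of the clipped output of the original network with parameter $\theta^0$. So parameters whose clipped output vectors are more than $\delta$ apart have disjoint sets $U(\cdot)$. By (\ref{eq:vol}) and (\ref{eq:each}), there are at most $Q^{CSL}(F/\delta)^{2S}$ such parameters. \qed

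\subsection{Proof of Theorem \ref{thm:low}}

It suffices to treat $p=1$ and $L\le S$. Constants may now depend on $\alpha$ and $R$ as well. Fix a smooth function $\psi$ with compact support in $(0,1)^d$ that equals $1$ on $[1/4,3/4]^d$. For an integer $K\ge1$, put $m:=K^d$ and $F:=c_2K^{-\alpha}$. If $c_2\in(0,1]$ is small enough, all the functions
\[
f_\tau(\x):=F\sum_{\z\in\{0,\dots,K-1\}^d}\tau_\z\,\psi(K\x-\z),\qquad\tau\in\{-1,1\}^m,
\]
belong to $\cH^{\alpha,R}$.

Suppose that for every $\tau$ there is $g_\tau\in\cF_\sigma(L,S,B)$ with $\|f_\tau-g_\tau\|_1\le2^{-d}F/32$. Consider the points $\x_\z:=(\z+\mathbf t)/K$ with $\mathbf t\in[1/4,3/4]^d$. Averaging over $\mathbf t$, we find one $\mathbf t$ for which the mean over $\tau$ of $\sum_\z|F\tau_\z-g_\tau(\x_\z)|$ is at most $mF/32$. For at least half of the $\tau$, this sum is at most $mF/16$. For these $\tau$, the inequality $\tau_\z\pi_F(g_\tau(\x_\z))>F/2$ fails for at most $m/8$ indices $\z$.

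Take an $F/2$-cover of the clipped value vectors. Each of these $\tau$ differs in at most $m/8$ places from the sign vector of some center. By Hoeffding's inequality, one center accounts for at most $2^me^{-m/4}$ vectors $\tau$. Thus $\cM(F/2,F,m)\ge e^{m/4}/2$, and Proposition \ref{prop:cov} yields
\begin{equation}\label{eq:K}
K^d\le CSL\log(KS\log B).
\end{equation}
Put $W:=SL\log(S\log B)$ and $K:=\lceil(aW)^{1/d}\rceil$ with $a\ge1$. Since $L\le S$, we have $\log W\le C\log(S\log B)$. So (\ref{eq:K}) implies $a\le C(1+\log a)$, which is false for a large constant $a$. For that $a$, we conclude that $\cE_1\ge2^{-d}F/32\ge cW^{-\alpha/d}$. \qed

\section{Proof of Theorem \ref{thm:up}}

Here $\sigma$ is $\san$ or $\sigma_r$, and constants depend only on $d,\alpha,R,\gamma$ and $\sigma$. Let $\Lambda(\mathbf y):=\prod_{i\le d}(1-|y_i|)_+$. We first describe a H\"older function by bounded integers.

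\begin{Lemma}\label{lem:multi}
There is a constant $q_0\in\mathbb N$ with the following property. For every $f\in\cH^{\alpha,R}$ there are integers $c_{j,\z,\nu}\in[-q_0,q_0]$ such that, for all $J\ge0$,
\[
f_J(\x):=\sum_{j=0}^J2^{-j\alpha}\sum_{\z\in\{0,\dots,2^j\}^d}\ \sum_{|\nu|_1<\alpha}c_{j,\z,\nu}\,(2^j\x-\z)^\nu\,\Lambda(2^j\x-\z)
\]
satisfies $\|f-f_J\|_\infty\le C2^{-J\alpha}$.
\end{Lemma}

\begin{proof}
Let $E_{j,\z}:=\{\x\in[0,1]^d:|2^j\x-\z|_\infty\le1\}$. Let $T_{j,\z}$ be the Taylor polynomial of $f$ at $2^{-j}\z$ of degree $\lceil\alpha\rceil-1$, so that $|f-T_{j,\z}|\le C2^{-j\alpha}$ on $E_{j,\z}$. For polynomials of this degree, let $\|\cdot\|_{j,\z}$ be the largest absolute coefficient in the basis $(2^j\x-\z)^\nu$. This norm is equivalent to the supremum norm on $E_{j,\z}$, uniformly in $j$ and $\z$.

We arrange inductively that $f_j=\sum_\z P_{j,\z}\Lambda(2^j\x-\z)$ with $\|P_{j,\z}-T_{j,\z}\|_{j,\z}\le2^{-j\alpha}$. This implies the error bound, because the functions $\Lambda(2^j\x-\z)$ form a partition of unity on $[0,1]^d$.

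Given level $j-1$, multilinear interpolation on the finer grid gives
\[
f_{j-1}=\sum_\z\tilde P_{j,\z}\,\Lambda(2^j\x-\z),\qquad\tilde P_{j,\z}:=\sum_{\z'}\Lambda(\z/2-\z')P_{j-1,\z'}.
\]
The last sum is a convex combination over indices $\z'$ with $E_{j,\z}\subset E_{j-1,\z'}$. Hence $|\tilde P_{j,\z}-f|\le C2^{-j\alpha}$ on $E_{j,\z}$, and so $\|T_{j,\z}-\tilde P_{j,\z}\|_{j,\z}\le C2^{-j\alpha}$. For $j=0$ the same bound holds with $\tilde P_{0,\z}:=0$. Let $c_{j,\z,\nu}$ be the coefficients of $2^{j\alpha}(T_{j,\z}-\tilde P_{j,\z})$, rounded to the nearest integers. This completes the induction.
\end{proof}

Put $\beta:=4(2q_0+1)$ and $K_e:=[2e/\beta,(2e+1)/\beta]$ for $e=0,\dots,2q_0$. These are disjoint subintervals of $[0,1/2]$, so their images under $\cos(2\pi\,\cdot)$ are disjoint. We can therefore fix $\xi\in(0,1/2)$ and a piecewise linear function $\mathsf{dec}$ such that
\begin{equation}\label{eq:dec}
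\mathsf{dec}(u)=e\qquad\text{whenever }|u-\cos(2\pi y)|\le\xi\text{ for some }y\in\Z+K_e.
\end{equation}
An \emph{$M$-wave} is a $\sigma$-network $G$ with one hidden layer such that $|G(y)-\cos(2\pi My)|\le\xi$ for all $y\in[0,1]$.

\begin{Lemma}\label{lem:wave}
(a) For every integer $w\ge1$ there is a $\xi w/(2\pi)$-wave with $w$ nodes and magnitude at most $w$.

(b) For all large $k$ there is an $M_k$-wave with $2k-1$ nodes and magnitude at most $a_k^{-2}$.
\end{Lemma}

\begin{proof}
(a) Interpolate the cosine linearly at the points $i/w$, using the nodes $\sigma(y-i/w)=(y-i/w)_+$ for $0\le i<w$. All slopes are at most $\xi w$ in absolute value, and the error is at most $\xi$.

(b) Let $g(y):=\sum_ia_i\cos(2\pi M_iy)$ and $t:=1/(2M_k)$. For $j<k$ define
\[
(D_ju)(y):=u(y+t)+u(y-t)-2\cos(\pi M_j/M_k)\,u(y).
\]
The operator $D_1\cdots D_{k-1}$ multiplies $\cos(2\pi M_iy)$ by
\[
\mu_i:=\prod_{j<k}2\{\cos(\pi M_i/M_k)-\cos(\pi M_j/M_k)\}.
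\]
We have $\mu_i=0$ for $i<k$. Since $M_j/M_k\le1/4$ for $j<k$, we have $|\mu_k|\ge2^{k-1}$. For $i>k$ the ratio $M_i/M_k$ is an even integer, so $|\mu_i|\le|\mu_k|$. Hence $G:=(a_k\mu_k)^{-1}D_1\cdots D_{k-1}g$ differs from $\cos(2\pi M_ky)$ by at most $\sum_{i>k}a_i/a_k$, which tends to zero.

The function $G$ is a linear combination of the translates $g(y+jt)$ with $|j|<k$. The absolute values of its coefficients sum to at most $2^{k-1}/a_k\le a_k^{-2}$. For $y\in[0,1]$ we have $g(y+jt)=\sigma(y+jt-3)+\sum_ia_i$, and $\sum_ia_i\le1$. This gives the required network.
\end{proof}

\begin{Lemma}\label{lem:build}
There is a constant $C_*\ge1$ with the following property. Suppose that $C_*\le L\le S^{1-\gamma}$ and $C_*\le M\le\exp(S^{1/\gamma})$. Suppose also that there is an $M$-wave $G$ with at most $w:=\lceil S^{\gamma/2}\rceil$ nodes and magnitude at most $Y$, where $Y\ge M$. Then
\[
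\cE_\infty\big(\sigma;L,S,(SY)^{C_*}\big)\le C_*(SL\log M)^{-\alpha/d}.
\]
\end{Lemma}

\begin{proof}
Note that $S\ge C_*$, so we may take $S$ large. Let $n:=\lfloor\log_\beta M\rfloor\ge1$ and $\ell:=\lfloor c_3L\rfloor\ge1$, and let $J$ be the largest integer with $2^{Jd}\le c_3S\ell n$. The constant $c_3\in(0,1)$ is chosen in Step 4. There is a constant $k_0$, independent of $c_3$, such that $\ell$, $n$ and $(2^J+3)^d$ are less than $w^{k_0}$.

We first compute the function $f_J$ of Lemma \ref{lem:multi} exactly, using ReLU nodes, copies of $G$ and product gates. Values are carried across layers by $x=(x)_+-(-x)_+$. We also insert such a layer between consecutive blocks, so that their sparsities add up to a constant factor.

\medskip\noindent\emph{Step 1: two elementary blocks.}
The following operations need depth $O(1)$ and sparsity $O(w)$.

(i) Division of an integer $0\le t<w^{k_0}$ by a fixed integer $1\le N\le w^{k_0}$. For $i=k_0-1,\dots,0$, compute the digit $\sum_{j=1}^{w-1}\mathbf 1(t\ge jNw^i)$ and subtract $Nw^i$ times this digit from $t$. On integers, $\mathbf 1(t\ge u)=(t-u+1)_+-(t-u)_+$. We obtain the base-$w$ digits of the quotient, and the remainder.

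(ii) The function $\Delta(y):=\dist(y,\Z)$ on $[-w^{k_0},w^{k_0}]$. Since $\Delta(w\Delta(y))=\Delta(wy)$, it is obtained by rescaling and then composing $k_0$ copies of $y\mapsto\Delta(wy)$ on $[-1,1]$.

\medskip\noindent\emph{Step 2: reading a table.}
Let $e_0,\dots,e_{N-1}\in\{0,\dots,2q_0\}$ with $N\le w^{k_0}$. We compute $t\mapsto e_t$ on $\{0,\dots,N-1\}$ with depth $O(\ell)$ and sparsity $O(N/(\ell n)+\ell w)$.

Pad the table with zeros. Use (i) to write $t=(t_1\ell+t_2)n+t_3$ with $0\le t_2<\ell$ and $0\le t_3<n$. Define
\[
I(t_1,t_2):=\sum_{i=0}^{n-1}2e_{(t_1\ell+t_2)n+i}\,\beta^{-i-1}+[0,\beta^{-n}]\ \subset[0,1/2].
\]
Every $y\in I(t_1,t_2)$ satisfies $\beta^{t_3}y\in\Z+K_{e_t}$. So (\ref{eq:dec}) gives
\begin{equation}\label{eq:read}
e_t=\mathsf{dec}\big(G(\beta^{t_3}y/M)\big)\qquad\text{for all }y\in I(t_1,t_2).
\end{equation}
Each of these intervals has length at least $1/M$. By the intermediate value theorem, its image under $G$ contains $[0,1/2]$. Choosing preimages backwards, we find for each $t_1$ a number $y_0=y_0(t_1)$ whose iterates $y_{i+1}:=G(y_i)$ satisfy $y_i\in I(t_1,i)$ for $0\le i<\ell$.

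The network obtains $y_0$ from $t_1$ by piecewise linear interpolation, with $O(N/(\ell n)+1)$ parameters. All interpolants are taken constant beyond their extreme knots. The network then computes the iterates, clipping each to $[0,1]$, which does not change the intended orbit. Along the way it accumulates
\[
\sum_{i<\ell}(y_i-|t_2-i|)_+=y_{t_2}.
\]
Next it computes the base-$w$ digits $d_i$ of $t_3$ by (i), and the numbers $\min\{\beta^{d_iw^i},M\}$ by interpolation in $d_i$. The product of these $k_0$ numbers is $\beta^{t_3}$. Finally it applies (\ref{eq:read}) with $y=y_{t_2}$. Product gates occur only in the last $O(1)$ layers.

\medskip\noindent\emph{Step 3: localization.}
For $a\in\Z$ put
\[
p_a(y):=(1-\dist(y-a,3\Z))_+,\qquad o_a(y):=p_{a+1}(y)-p_{a-1}(y).
\]
Both are computed with (ii). If $p_a(y)>0$, there is a unique integer $z\equiv a\pmod3$ with $|y-z|<1$. In that case $p_a(y)=1-|y-z|$ and $o_a(y)=y-z$. Put $\z_{j,\mathbf a}(\x):=(2^jx_i-o_{a_i}(2^jx_i))_{i\le d}$. Then
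\[
f_J(\x)=\sum_{j=0}^J2^{-j\alpha}\sum_{\mathbf a\in\{0,1,2\}^d}\ \sum_{|\nu|_1<\alpha}c_{j,\z_{j,\mathbf a}(\x),\nu}\prod_{i=1}^dp_{a_i}(2^jx_i)\,o_{a_i}(2^jx_i)^{\nu_i}.
\]
If $\z_{j,\mathbf a}(\x)$ is not a grid point, the product vanishes, and the coefficient may be given any value. For each $(j,\mathbf a,\nu)$, in parallel, we read $c_{j,\z,\nu}+q_0$ by Step 2, using the index $t=\sum_iz_i(2^j+1)^{i-1}$.

\medskip\noindent\emph{Step 4: size and conversion to $\sigma$.}
The resulting network has depth at most $C\ell$. Its sparsity is at most
\[
C\sum_{j=0}^J\Big(\frac{2^{jd}}{\ell n}+\ell w\Big)\le Cc_3S+CS^{1-\gamma/2}\log S.
\]
For every $\x\in[0,1]^d$, all coefficients and intermediate values are bounded by $Z:=(SY)^C$. Indeed, the iterates are clipped, and apart from the iteration only $O(1)$ layers do more than carry values.

Replace each ReLU node by $x\mapsto2Z\sigma(x/(2Z))$, which equals $(x)_+$ for $x\ge-2Z$. For products, use $4xy=(x+y)^2-(x-y)^2$ and, as in \cite{OK}, a local Taylor expansion:
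\[
\frac{2\sigma(-2+\zeta x)}{\zeta^2\sigma''(-2)}=x^2+O(\zeta|x|^3)\qquad(\zeta>0,\ \zeta|x|\le1).
\]
All layers before the last $O(1)$, and in particular all the iterates, remain exact. Each of the last $O(1)$ layers amplifies errors by at most $Z^C$. Taking $\zeta=Z^{-C'}$ with a large constant $C'$ therefore changes every value by at most $2^{-J\alpha}\le1$.

The magnitude is now at most $(SY)^{C}$, and the depth and sparsity have changed by constant factors. Choosing $c_3$ small and then $C_*$ large makes them at most $L$ and $S$, respectively. The error is at most $C2^{-J\alpha}\le C_*(SL\log M)^{-\alpha/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By taking the constant in the theorem large, we may assume that $S$ is large and $B\ge S^{2C_*}$. If $b\le\log S$, apply Lemma \ref{lem:build} to the wave of Lemma \ref{lem:wave}(a). It has $Y=w\le S$ and $\log M\asymp\log S$.

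If $b>\log S$, let $k$ be the largest integer with $Y:=a_k^{-2}\le B^{1/(2C_*)}$. Then $(SY)^{C_*}\le B$. Since $M_{k+1}=M_k^2$, the maximality of $k$ gives $b/C\le\log M_k\le b$ for both choices of $\sigma$ and $b$. In particular $k$ is large, $M_k\le\exp(S^{1/\gamma})$, and $2k-1\le C\log S\le w$. Apply Lemma \ref{lem:build} to the wave of Lemma \ref{lem:wave}(b).
\end{proof}

\section{Proof of Theorem \ref{thm:reg}}

We use the offset argument of \cite{LRS}. Suppose that $\mathbf Z\in\R^n$ has independent coordinates that are standard normal or uniform on $\{-1,1\}$. Then $\E\exp(\lambda\langle\mathbf Z,\mathbf v\rangle-\lambda^2|\mathbf v|_2^2/2)\le1$. By Jensen's inequality, for finite $\mathcal V\subset\R^n$ and $\lambda>0$,
\begin{equation}\label{eq:off}
\E\max_{\mathbf v\in\mathcal V}\{\langle\mathbf Z,\mathbf v\rangle-\lambda|\mathbf v|_2^2/2\}\le\lambda^{-1}\log|\mathcal V|.
\end{equation}
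Put $\delta:=\min\{1,2R\}/n$. By Proposition \ref{prop:cov}, the restriction of $\cF$ to any $2n$ points has a $\delta$-cover whose log-cardinality is at most $H:=CSL\log(nS\log B)$.

First condition on the design. Let $\mathbf Z$ be the noise vector, $\mathbf v_f:=((f-f_0)(\mathbf X_i))_{i\le n}$ and $\hat{\mathbf v}:=\mathbf v_{\hat f_n}$. For each $f\in\cF$, the least squares property gives
\[
|\hat{\mathbf v}|_2^2\le2|\mathbf v_f|_2^2-4\langle\mathbf Z,\mathbf v_f\rangle+\{4\langle\mathbf Z,\hat{\mathbf v}\rangle-|\hat{\mathbf v}|_2^2\}.
\]
Replacing $\hat f_n$ in the braces by an element of the cover costs at most $Cn\delta\le C$ in expectation. So (\ref{eq:off}) yields
\begin{equation}\label{eq:fixed}
\E|\hat{\mathbf v}|_2^2\le2n\|f-f_0\|_\infty^2+CH.
\end{equation}

Next let $g_f:=(f-f_0)^2\in[0,9R^2]$, and let $(\mathbf X_i')$ be an independent copy of the design. Put $w_i(f):=g_f(\mathbf X_i')-g_f(\mathbf X_i)$. Since $w_i(f)^2\le9R^2\{g_f(\mathbf X_i')+g_f(\mathbf X_i)\}$,
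\begin{align*}
n\,\E\|\hat f_n-f_0\|_{L^2(\mathsf P)}^2-2\,\E|\hat{\mathbf v}|_2^2
&\le\E\sup_{f\in\cF}\sum_{i=1}^n\{g_f(\mathbf X_i')-2g_f(\mathbf X_i)\}\\
&\le\E\sup_{f\in\cF}\sum_{i=1}^n\Big\{\frac32w_i(f)-\frac{w_i(f)^2}{18R^2}\Big\}.
\end{align*}
Exchanging $\mathbf X_i$ and $\mathbf X_i'$ at random multiplies the $w_i(f)$ by independent signs and preserves the distribution. Condition on both samples, pass to the cover and apply (\ref{eq:off}). This bounds the last expression by $CH$. Combining it with (\ref{eq:fixed}) proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.
\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10.
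\bibitem{CLN} S. S. Chern, H. I. Levine and L. Nirenberg (1969). Intrinsic norms on a complex manifold. In \emph{Global Analysis: Papers in Honor of K. Kodaira}. University of Tokyo Press.
\bibitem{Dem} J.-P. Demailly (2012). \emph{Complex Analytic and Differential Geometry}. Online book.
\bibitem{Gro} M. Gromov (2003). On the entropy of holomorphic maps. \emph{Enseign. Math.} 49.
\bibitem{KM} M. Karpinski and A. Macintyre (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54.
\bibitem{Lel} P. Lelong (1957). Int\'egration sur un ensemble analytique complexe. \emph{Bull. Soc. Math. France} 85.
\bibitem{LSYZ} B. Li, Z. Shen, H. Yang and S. Zhang (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.
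\bibitem{Nag} T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\bibitem{OK} I. Ohn and Y. Kim (2019). Smooth function approximation by deep neural networks with general activation functions. \emph{Entropy} 21. arXiv:1906.06903.
\bibitem{SH} J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\bibitem{Sie} J. W. Siegel (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24.
\bibitem{Yar} D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94.
\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk (2020). The phase diagram of approximation rates for deep neural networks. \emph{Adv. Neural Inf. Process. Syst.} 33.
\bibitem{ZLZ} S. Zhang, J. Lu and H. Zhao (2024). Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25.
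\end{thebibliography}
\end{document}
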